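\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\bE{\mathbb E}
\def\bF{\mathbb F}
\def\bN{\mathbb N}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\cI{\mathcal I}
\def\cM{\mathcal M}
\def\cR{\mathcal R}
\def\eps{\varepsilon}
\def\ONE{\mathbf 1}
\def\Id{\mathrm{Id}}
\def\Op{\mathrm{Op}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Lie brackets and minimax density estimation]
{Lie brackets and minimax density estimation under dominating mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cleanthous, Georgiadis and Porcu stated that densities on
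$\R^{d_1}\times\R^{d_2}$ of mixed Sobolev smoothness $(s_1,s_2)$ can be
estimated in $L^p$ at the rate of isotropic smoothness $s_1+s_2$. We show that
on non-degenerate Sobolev balls this rate is unattainable for every
$1\le p<\infty$, even if the partial derivatives are replaced by an arbitrary
smooth frame of vector fields. The smoother block can compensate in part for the
rougher one, through its Lie brackets. For compactly supported densities and
$1<p<\infty$ we find the exact minimax rate when these brackets have constant
ranks, and the best rate over all frames. For bounded densities with
$s_i\ge d_i/2$ we also obtain upper and lower bounds for all real analytic
frames, and an example in which the exponent changes at $p=6$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Let $\xi_1,\dots,\xi_n$ be independent observations with an unknown probability
density function (pdf) $f$ on $\R^D$. When $f$ is known to lie in a class $\bF$,
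the difficulty of recovering it is measured by the minimax risk
\[
\cR_n:=\inf_{\tilde f}\sup_{f\in\bF}\bE_f\|\tilde f-f\|_p^p .
\]
Divide the variables into two blocks, of sizes $d_1$ and $d_2$. A function has
\emph{dominating mixed smoothness} $(s_1,s_2)\in\bN^2$ if it can be differentiated
$s_1$ times in the first block and then $s_2$ times in the second. We write
$D=d_1+d_2$ and $S=s_1+s_2$, and label the blocks so that
\begin{equation}\label{order}
d_1/s_1\ge d_2/s_2 .
\end{equation}
Thus the second block is the smoother one. If equality holds, we call the blocks
\emph{balanced}. We ask how far the smoother block can compensate for the rougher.

\subsection{Literature Review}
According to Cleanthous, Georgiadis and Porcu \cite{CGP}, the compensation is
complete. They give the lower bound $n^{-pS/(2S+D)}$ for mixed Sobolev balls and
state that kernel estimators attain it. We shall see that the second statement
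is incorrect.

For one-dimensional blocks and quadratic loss, estimators based on hyperbolic
crosses are known to reach the univariate rate up to logarithms; see Neumann
\cite{Neu}, Akakpo \cite{Ak} and Ding et al.\ \cite{Ding}. The approximation theory
is surveyed in \cite{DTU}. In these works, as in the anisotropic theory of
Goldenshluger and Lepski \cite{GL}, smoothness is measured along coordinate axes.
Non-Euclidean geometries are allowed in \cite{CGKPP}, with a single smoothness
index.

Our geometric tools go back to Nagel, Stein and Wainger \cite{NSW}, and to Tao and
Wright \cite{TW} and Street \cite{St1} for several parameters. Multi-parameter
Sobolev spaces built on vector fields are studied in \cite{St2}. The closest
analogues of our formulas occur in spectral theory. Fefferman and Phong \cite{FP}
count the eigenvalues of a subelliptic operator through volumes of balls; see
\cite{Met,CHT} for precise asymptotics. Menikoff and Sj\"ostrand \cite{MS} find, for
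operators with double characteristics, two competing exponents and a logarithm
when they tie. We know of no earlier minimax result for dominating mixed
smoothness along non-commuting vector fields.

\subsection{Our Contribution}
We let the two blocks of directions vary smoothly from point to point. Let $c_k$ be
the codimension of the span of the brackets of length at most $k$ of the smoother
block, with $c_0=D$. If these numbers are constant, the support is compact and
$1<p<\infty$, we prove that
\[
\cR_n\asymp\Big(\frac{\log^\lambda n}{n}\Big)^{p/(2+\gamma)},\qquad
\gamma=\max_{1\le k\le\infty}\frac{c_0+\dots+c_{k-1}}{ks_1+s_2},
\]
where $\lambda=1$ if the maximum is attained more than once and $\lambda=0$
otherwise. The rate in \cite{CGP} corresponds to the term $k=1$ alone.

Section \ref{S2} contains the definitions and Section \ref{S3} the results. The
upper bounds are proved in Section \ref{S4} and the lower bounds in Section
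\ref{S5}. Section \ref{S6} lists what remains open. For non-degenerate classes of
compactly supported pdf's, our findings are the following.

$(\alpha)$ Theorems \ref{T:upper} and \ref{T:lower} establish the formula above. The
lower bound includes $p=1$, and so does the upper bound if $\lambda=0$.

$(\beta)$ Theorem \ref{T:best} gives a lower bound valid for every smooth frame, and
a frame attaining it for $1<p<\infty$. No frame gives complete compensation.

$(\gamma)$ For unbalanced blocks, constant $c_k$ and $1<p<\infty$, some compensation
occurs if and only if the smoother block is not integrable (Section \ref{S:comp}).

$(\delta)$ Theorem \ref{T:sing} treats frames whose $c_k$ jump, among them all real
analytic ones, for bounded pdf's, $d_1\le2s_1$ and $1<p<\infty$. Its two bounds
match under a condition at the boundary of the support.

\section{Background}\label{S2}

The constants in $\lesssim$ and $\asymp$ may depend on the vector fields, on fixed
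compact sets and on the parameters of the class. They do not depend on $n$, $f$,
the point or the scales. Throughout, $n$ is large and $\eps$ is small.

\subsection{Analysis background}
Let $\Omega=\{x\in\R^D:|x|\le R\}$.

\begin{definition}
A \emph{splitting} consists of $C^\infty$ vector fields
$X_1,\dots,X_{d_1},Y_1,\dots,Y_{d_2}$ that form a basis at each point of a
neighbourhood of $\Omega$. For $f$ supported in $\Omega$ and $1\le p<\infty$ put
\[
\|f\|_W:=\sum_{|\alpha|\le s_1,\ |\beta|\le s_2}\|Y_\beta X_\alpha f\|_p .
\]
Here $X_\alpha$ and $Y_\beta$ are products of $|\alpha|$ fields $X_i$ and of
$|\beta|$ fields $Y_i$, acting on distributions. Each distinct operator is counted
once.
\end{definition}

For the \emph{coordinate splitting}, made of the partial derivatives, this is the
norm of \cite[Definition 2.2]{CGP}. In general $[X_i,Y_l]$ is a smooth combination
of the members of the frame. Hence, by induction on the length, $\|f\|_W$ controls
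every product of at most $s_1$ fields $X_i$ and at most $s_2$ fields $Y_i$, in any
order. In particular \eqref{order} is no restriction. We cut the fields off outside
a neighbourhood of $\Omega$, so that all flows $e^{tZ}$ are global. Geometric
hypotheses refer to the region left unchanged.

The $Y_i$ are the \emph{brackets of length} $1$. If $Z$ is a bracket of length $k$,
then $[Y_i,Z]$ is one of length $k+1$. Let $c_k(x)$ be the codimension of the span
at $x$ of the brackets of length at most $k$. Then $c_0=D$ and $c_1=d_1$.

\begin{definition}
A splitting is \emph{regular} on an open set if every $c_k$ is constant there. It
is \emph{finitely generated} there if, for some $m$, the brackets of length $m+1$
are combinations with smooth coefficients of those of length at most $m$.
\end{definition}

Regular splittings are finitely generated. Near a compact set, so are splittings
whose brackets span $\R^D$ everywhere, and so are real analytic ones, because the
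ring of analytic germs is Noetherian. In the finitely generated case we list the
brackets of length at most $m$ as $Z_1,\dots,Z_q$, with lengths $w_1,\dots,w_q$.
They generate all longer brackets, and Jacobi's identity gives smooth functions
$\Gamma_{ab}^e$ with
\begin{equation}\label{structure}
[Z_a,Z_b]=\sum_{e:\ w_e\le w_a+w_b}\Gamma_{ab}^eZ_e .
\end{equation}

\noindent\emph{Maximal functions.} Put
$\cM_Zh(x)=|h(x)|+\sup_{0<t\le1}\frac1{2t}\int_{-t}^t|h(e^{uZ}x)|\,du$ and
\[
\cM=\cM_{Z_1}\cdots\cM_{Z_q}\,\cM_{\partial_1}\cdots\cM_{\partial_D}\,
\cM_{X_1}\cdots\cM_{X_{d_1}} .
\]
Omitting factors only decreases $\cM h$. For $1<a,b<\infty$,
\begin{equation}\label{FS}
\Big\|\Big(\sum_j(\cM h_j)^b\Big)^{1/b}\Big\|_a\lesssim
\Big\|\Big(\sum_j|h_j|^b\Big)^{1/b}\Big\|_a .
\end{equation}
For the Hardy--Littlewood operator on $\R$ this is the Fefferman--Stein inequality
\cite{FS}. To obtain it for $\cM_Z$, apply it to the functions
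$u\mapsto h_j(e^{uZ}x)\ONE_{|u|\le2}$ and integrate in $x$, using that the flow has
Jacobian $\asymp1$.

\smallskip
\noindent\emph{Pseudodifferential operators.} Let $\Op^\sigma$ be the class of
operators with symbol in $S^\sigma_{1,0}$. We use the following facts
\cite[Chapter VI]{Stein}, all uniform on bounded sets of symbols. Orders add under
composition. Commutation with a smooth compactly supported vector field preserves
the order. Operators in $\Op^0$ are bounded on $L^p$ for $1<p<\infty$.

Let $\Id=\sum_{j\ge0}\Delta_j$ be the usual dyadic decomposition by smooth radial
multipliers, and let $\tilde\Delta_j=\Delta_{j-1}+\Delta_j+\Delta_{j+1}$, with
$\Delta_{-1}=0$. Then $\tilde\Delta_j\Delta_j=\Delta_j$, and the Littlewood--Paley
inequality gives
\begin{equation}\label{LP}
\Big\|\sum_j\tilde\Delta_jh_j\Big\|_p\lesssim
\Big\|\Big(\sum_j|h_j|^2\Big)^{1/2}\Big\|_p,\qquad1<p<\infty .
\end{equation}
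Let $P\in\Op^{-s}$, and let $P_j$ be $2^{js}\Delta_jP$ or an iterated commutator of
it with fixed vector fields. Then $2^{j\sigma}P_j$ is bounded in $\Op^\sigma$ for
every real $\sigma$. Integration by parts in the frequency variable shows that
\begin{equation}\label{kernel}
P_j\text{ has kernel }O(k_j(x-y)),\qquad k_j(x):=2^{jD}(1+2^j|x|)^{-2D-1}.
\end{equation}

\subsection{Statistics background}
For $r>0$ and $0<M\le\infty$ let
\[
\bF=\{f:\ f\text{ is a pdf supported in }\Omega,\ \|f\|_W\le r,\
\|f\|_\infty\le M\}.
\]
The value $M=\infty$, used in \cite{CGP}, is allowed unless we exclude it.
\emph{We always assume that $\bF$ is non-degenerate}, meaning that it contains some
$f_*$ with $\|f_*\|_W<r$ and, if $M$ is finite, $\|f_*\|_\infty<M$. This holds for
all large $r$ and $M$. Two classical inequalities will be needed.

$(\alpha)$ Let $\eta_1,\dots,\eta_n$ be iid with $|\eta_i|\le b$ and
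$\bE\eta_i^2=v$. By Rosenthal's inequality \cite{Ros} for $p>2$, and Jensen's for
$p\le2$,
\begin{equation}\label{Ros}
\bE\Big|\frac1n\sum_i(\eta_i-\bE\eta_i)\Big|^p\lesssim
\Big(\frac vn\Big)^{p/2}+\ONE_{p>2}\Big(\frac bn\Big)^{p-2}\frac vn .
\end{equation}

$(\beta)$ Let $f,g$ be pdf's with $n\int(f-g)^2/f\le1/2$. By Pinsker's inequality
the two laws of the sample are within $1/2$ in total variation
\cite[Chapter 2]{Tsy}. So every estimator satisfies, at every $x$,
\begin{equation}\label{LeCam}
\bE_f|\tilde f(x)-f(x)|^p+\bE_g|\tilde f(x)-g(x)|^p\ge
\tfrac12\big(|f(x)-g(x)|/2\big)^p .
\end{equation}

\section{Results}\label{S3}

\subsection{Motivation}
Consider a bump of width $\delta$ along the fields $Y_i$, and try to give it width
$\delta^k$ across them. If they commute, nothing prevents this. Otherwise, moving a
distance $\delta$ along them produces a displacement $\delta^i$ along each bracket of
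length $i$, and the bump must be at least that wide in that direction. Its volume is
then about $\delta^{c_0+\dots+c_{k-1}}$, while the mixed derivative costs a factor
$\delta^{-ks_1-s_2}$. This suggests the following indices.

\begin{definition}
For a regular splitting let $c_\infty=\lim_kc_k$ and
\[
\gamma_k=\frac{c_0+\dots+c_{k-1}}{ks_1+s_2},\qquad
\gamma_\infty=\frac{c_\infty}{s_1},\qquad
\gamma=\max_{k\in\bN\cup\{\infty\}}\gamma_k .
\]
Put $\lambda=1$ if more than one $k$ attains the maximum, and $\lambda=0$ otherwise.
Finally, put $\psi_n(\gamma,\lambda)=(n^{-1}\log^\lambda n)^{1/(2+\gamma)}$.
\end{definition}

\subsection{Upper bounds}
An estimator is \emph{linear} if it has the form $n^{-1}\sum_iH(x,\xi_i)$.

\begin{theorem}\label{T:upper}
Let the splitting be regular near $\Omega$. Suppose that $1<p<\infty$, or that $p=1$
and $\lambda=0$. Then there are linear estimators $\hat f_n$ with
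\[
\sup_{f\in\bF}\bE_f\|\hat f_n-f\|_p^p\lesssim\psi_n(\gamma,\lambda)^p .
\]
\end{theorem}

\subsection{Minimax density estimation}
The matching lower bound needs only local information.

\begin{theorem}\label{T:lower}
Let $1\le p<\infty$. If the splitting is regular on some non-empty open subset of
$\Omega$, with indices $\gamma$ and $\lambda$ there, then
$\cR_n\gtrsim\psi_n(\gamma,\lambda)^p$.
\end{theorem}

We can now optimize over the splitting. Let $\ell_k$ be the dimension of the free
nilpotent Lie algebra of step $k$ on $d_2$ generators, with $\ell_0=0$. Let
$\gamma^*,\lambda^*$ be the indices computed from $c_k^*=\max(D-\ell_k,0)$. They
depend only on $d_1,d_2,s_1,s_2$.

\begin{theorem}\label{T:best}
(i) For every splitting and every $1\le p<\infty$,
\[
\cR_n\gtrsim\psi_n(\gamma^*,\lambda^*)^p,\qquad\text{and hence}\qquad
n^{pS/(2S+D)}\,\cR_n\longrightarrow\infty .
\]
(ii) There is a splitting with polynomial coefficients for which
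$\cR_n\asymp\psi_n(\gamma^*,\lambda^*)^p$ for all $1<p<\infty$, and also for $p=1$
if $\lambda^*=0$.
\end{theorem}

\subsection{Further results for singular splittings}
Let the splitting be finitely generated. For $\rho>0$ and $0<\delta\le1$ consider
the list
\begin{equation}\label{list}
(W_1,\dots,W_{q+D})=(\delta^{w_1}Z_1,\dots,\delta^{w_q}Z_q,\
\rho\partial_1,\dots,\rho\partial_D).
\end{equation}
Let $V(x;\rho,\delta)$ be the largest absolute value at $x$ of a determinant of $D$
of its members. For $0<\eps\le1$ put
\begin{gather*}
J_\eps=\{j\ge0:\ 2^{-jS}\le\eps\le2^{-js_1}\},\qquad
\delta_j=(\eps2^{js_1})^{1/s_2},\\
V_j(x)=V(x;2^{-j},\delta_j),\qquad N_\eps(x)=\sum_{j\in J_\eps}\frac1{V_j(x)} .
\end{gather*}
Note that $2^{-j}\le\delta_j\le1$ for $j\in J_\eps$. For a closed ball
$K\subset\Omega$, let $\eps_n(K)$ be the smallest $\eps\in\{1,\frac12,\frac14,\dots\}$
such that
\[
\|N_\eps\|_{L^{p/2}(K)}\le n\eps^2 .
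\]
By Lemma \ref{L:count} below, it exists for large $n$ and tends to $0$.

\begin{theorem}\label{T:sing}
Let $1<p<\infty$, $M<\infty$ and $d_1\le2s_1$. Let the splitting be finitely
generated near $\Omega$. For every closed ball $K$ in the interior of $\Omega$,
\[
\eps_n(K)^p\lesssim\cR_n\lesssim\eps_n(\Omega)^p .
\]
If $\|N_\eps\|_{L^{p/2}(\Omega)}\lesssim\|N_\eps\|_{L^{p/2}(K)}$ for one such $K$,
then $\cR_n\asymp\eps_n(\Omega)^p$. This is the case whenever the splitting is
regular near $\partial\Omega$.
\end{theorem}

\subsection{Comparison with the coordinate splitting}\label{S:comp}

\subsubsection{When compensation occurs}
Let the splitting be regular near $\Omega$ and let $1<p<\infty$. For finite $k$ we
have
\begin{equation}\label{mediant}
\gamma_k\le\frac{kd_1+d_2}{ks_1+s_2},\qquad\text{with equality for }k=1,2 .
\end{equation}
For balanced blocks this gives $\gamma=D/S$ and $\lambda=1$, whatever the brackets.
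For unbalanced blocks it gives
\begin{equation}\label{range}
\frac DS<\frac{2d_1+d_2}{2s_1+s_2}\le\gamma\le\frac{d_1}{s_1}.
\end{equation}
Equality holds on the right exactly when $c_\infty=d_1$, that is, when the span of
the $Y_i$ is integrable. Then $\lambda=0$, and $\cR_n\asymp n^{-ps_1/(2s_1+d_1)}$
does not involve $s_2$. Otherwise the rate is polynomially faster.

For the coordinate splitting these are the rates that hyperbolic cross
approximation \cite{DTU} leads one to expect, and we do not regard that case as the
novelty here. It does contradict \cite[Theorems 3.2 and 3.4]{CGP}, whose classes
contain $\bF$. The error is in \cite[Section 4.1]{CGP}, where the second and third
sums of the Taylor formula \cite[(2.4)]{CGP} are discarded. The derivatives in those
sums are evaluated at points depending on the variable of integration, so the moment
conditions on the kernel do not remove them.

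\subsubsection{Examples}
Take $(d_1,d_2)=(1,2)$ and $(s_1,s_2)=(1,4)$, so that $S/(2S+D)=5/13$. Let
\[
X_1=\partial_x,\qquad Y_1=\partial_{y_1},\qquad
Y_2=\partial_{y_2}+a(y_1)\partial_x .
\]
The theorems give the following orders.
\begin{center}
\begin{tabular}{lll}
splitting & range & $\cR_n^{1/p}$\\ \hline
$a=0$ (coordinate) & $1\le p<\infty$ & $n^{-1/3}$\\
$a=y_1$ (Heisenberg; best possible) & $1\le p<\infty$ & $n^{-3/8}$\\
$a=y_1^2$ (Martinet), $M<\infty$ & $1<p<6$ & $n^{-3/8}$\\
$a=y_1^2$ (Martinet), $M<\infty$ & $6<p<\infty$ & $n^{-7p/(19p-2)}$
\end{tabular}
\end{center}
In the first two rows $(c_k)$ is $(3,1,1,\dots)$ and $(3,1,0,\dots)$. In the last
two, $V\asymp\delta^2\max(\rho,|y_1|\delta^2,\delta^3)$ for $\rho\le\delta$. So for
$p>2$, on any ball centred at the origin,
\[
\|1/V\|_{p/2}\asymp
\begin{cases}
\delta^{-2}\rho^{-1},&\rho\ge\delta^2,\\
\delta^{-4}\max(\rho\delta^{-2},\delta)^{2/p-1},&\rho\le\delta^2 .
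\end{cases}
\]
When $\rho=\eps^u$ and $\rho\delta^4=\eps$, this is a power of $1/\eps$ whose
exponent is piecewise affine in $u$. At the nodes $u=\frac15,\frac13,\frac37,1$ the
exponent equals $\frac35,\frac23,\frac{5-2/p}7,0$. For $p\ne6$ its maximum is strict,
and therefore $\|N_\eps\|_{p/2}\asymp\eps^{-\max\{2/3,\,(5-2/p)/7\}}$. For $p\le2$
the order is $\eps^{-2/3}$: use H\"older's inequality for the upper bound and the
regular points for the lower. Theorem \ref{T:sing} now gives the table.

Brackets can also create a logarithm when the blocks are unbalanced. For
$d_1=d_2=2$ and $(s_1,s_2)=(1,4)$ we have $(c_k^*)=(4,2,1,0,\dots)$ and
$\gamma_2^*=\gamma_3^*=1$. The best risk is then $(\log n/n)^{p/3}$ for
$1<p<\infty$.

\section{Proofs of the upper bounds}\label{S4}

We write $f$ as a sum of two functions. The first has $s_1$ derivatives in
\emph{all} directions and $s_2$ further ones along the $Y_i$. For the second the
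roles are reversed. Each dyadic piece is then smoothed along one block only.

\subsection{Auxiliary Results}
In this subsection $K_0$ is a compact set near which the splitting is finitely
generated, and all estimates are uniform on $K_0$.

\begin{lemma}\label{L:count}
(i) Let $L_\eps=\log(1/\eps)$ for balanced blocks and $L_\eps=1$ otherwise. Then
$V_j\gtrsim\eps^{d_1/s_1}$ for $j\in J_\eps$, and
\[
\eps^{-D/S}L_\eps\lesssim N_\eps\lesssim\eps^{-d_1/s_1}\log(1/\eps).
\]
(ii) Let the splitting be regular near $K_0$, and write $2^{-j}=\eps^u$. Then
$1/V_j\asymp\eps^{-G(u)}$, where $G$ is concave and piecewise affine on
$[1/S,1/s_1]$. The maximum of $G$ is $\gamma$, and it is attained at a single point
exactly when $\lambda=0$. Consequently
$N_\eps\asymp\eps^{-\gamma}\log^\lambda(1/\eps)$.
\end{lemma}

\begin{proof}
If the members of one list are bounded combinations of those of another, then the
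largest determinant of the first is $\lesssim$ that of the second. Let
$\rho\le\delta\le1$.

(i) The fields $\rho X_i,\delta Y_i$ are bounded combinations of \eqref{list}, and
the converse holds if $\delta^2\le\rho$. So $V\gtrsim\rho^{d_1}\delta^{d_2}$, with
equivalence if $\delta^2\le\rho$. By \eqref{order},
$\rho^{d_1}\delta^{d_2}\ge(\rho^{s_1}\delta^{s_2})^{d_1/s_1}$, which gives the bound
on $V_j$ and the upper bound on $N_\eps$. The condition $\delta_j^2\le2^{-j}$ holds
on an initial segment of $J_\eps$ of length $\asymp\log(1/\eps)$. We get
$1/V_j\asymp\eps^{-D/S}$ for its first index, and for all its indices if the blocks
are balanced.

(ii) Locally, choose a frame with $c_{k-1}-c_k$ brackets of each length $k$ and
$c_\infty$ further fields, so that the chosen brackets of length at most $k$ span all
brackets of length at most $k$. Multiply the brackets by $\max(\delta^k,\rho)$ and
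the further fields by $\rho$. The resulting list and \eqref{list} are bounded
combinations of each other. Hence $1/V_j\asymp\eps^{-G(u)}$ with
\[
G(u)=c_\infty u+\sum_{k\ge1}(c_{k-1}-c_k)\min\{k(1-s_1u)/s_2,\ u\}.
\]
The sum is finite. The corners and endpoints of $G$ are among the points
$u_k=k/(ks_1+s_2)$ and $u_\infty=1/s_1$, and $G(u_k)=\gamma_k$. The terms of
$N_\eps$ decay geometrically away from the set where $G$ is maximal.
\end{proof}

The next two lemmas are versions of known results on Carnot--Carath\'eodory balls
\cite{NSW,TW,St1,SS}. We prove them in the form we need. Let $\rho$ range over a
bounded interval. On $\R^q$ and $\R^{q+D}$, with the maximum norm, define
\[
\Phi_x(z)=e^{z_qW_q}\circ\dots\circ e^{z_1W_1}(x),\qquad
\Psi_x(z,v)=\Phi_x(z)+\rho v .
\]
Thus $\Psi_x$ is the composition of all the flows of the list \eqref{list}. By
\eqref{structure} and the identity
$[\rho\partial_i,W_a]=\sum_l(\partial_iW_a^l)\rho\partial_l$, near $K_0$ we have
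\begin{equation}\label{scaled}
[W_a,W_b]=\sum_eC_{ab}^eW_e,
\end{equation}
where $W_a$ and $C_{ab}^e$ are bounded in $C^\infty$ uniformly in $\rho,\delta$. For
$a,b\le q$ only $e\le q$ occur, and $C_{ab}^e=\delta^{w_a+w_b-w_e}\Gamma_{ab}^e$.

\begin{lemma}\label{L:flow}
For $x\in K_0$ and $z$ in a fixed neighbourhood of $0$,
\begin{equation}\label{dPhi}
\partial_b\Phi_x(z)=\sum_{e\le q}T_{eb}(z)\,W_e(\Phi_x(z)),
\end{equation}
where $T(0)=\Id$ and $T,T^{-1}$ are uniformly bounded in $C^\infty$. Moreover
\begin{equation}\label{cov}
\delta^{w_e}\partial_b^{\,i}T_{eb}=O(\delta^{i+1}),\qquad i\ge0 .
\end{equation}
The first assertion also holds for $\Psi_x$, with the whole list \eqref{list}.
\end{lemma}

\begin{proof}
Let $\phi_t=e^{tW_a}$, and let $C_a$ be the matrix with entries
$(C_a)_{eb}=C_{ab}^e$. By \eqref{scaled}, the row $v$ of vectors
$v_b(t)=d\phi_t(y)^{-1}W_b(\phi_ty)$ satisfies $v'=vC_a(\phi_ty)$. Let
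$\mathsf G_a(t,y)$ solve $\mathsf G_a'=-C_a(\phi_ty)\mathsf G_a$ with
$\mathsf G_a(0,y)=\Id$. Then $v\mathsf G_a$ is constant, which means that
\[
d\phi_t(y)W_b(y)=\sum_e\mathsf G_a(t,y)_{eb}\,W_e(\phi_ty).
\]
Let $x_a$ be the point reached after the first $a$ flows in $\Phi_x(z)$. By the chain
rule, \eqref{dPhi} holds if column $b$ of $T$ is column $b$ of
$\mathsf G_q(z_q,x_{q-1})\cdots\mathsf G_{b+1}(z_{b+1},x_b)$. The uniform bounds
follow from smooth dependence for differential equations. The same proof applies to
$\Psi_x$.

Mark by a superscript $1$ the objects for $\delta=1$. The equation for $\mathsf G_a$
gives $\mathsf G_a(t,y)_{eb}=\delta^{w_b-w_e}\mathsf G^1_a(\delta^{w_a}t,y)_{eb}$.
So $\delta^{w_e}T_{eb}(z)=\delta^{w_b}T^1_{eb}(\delta^{w_1}z_1,\dots,\delta^{w_q}z_q)$,
which implies \eqref{cov}.
\end{proof}

Let $\mathsf d(x,y)$ be the infimum of the total time needed to go from $x$ to $y$ by
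successive flows of the fields $\pm W_a$ in \eqref{list}. This is a metric, and we
write $\cB(x,t)$ for its open balls. We abbreviate $V(x)=V(x;\rho,\delta)$.

\begin{lemma}\label{L:ball}
There are $0<\eta<1$ and $C\ge1$ such that the following hold for $x\in K_0$.

(a) $V(y)\asymp V(x)$ for $y\in\cB(x,\eta)$.

(b) $|\{(z,v)\in[-\eta,\eta]^{q+D}:\Psi_x(z,v)\in E\}|\lesssim|E|/V(x)$ for Borel
sets $E$.

(c) The restriction $\Theta_x$ of $\Psi_x$ to a suitable coordinate $D$-plane is a
diffeomorphism of $(-\eta,\eta)^D$ onto its image. Its Jacobian is $\asymp V(x)$, and
the pull-backs of all $W_a$ are uniformly bounded in $C^\infty$. If $Ct\le\eta$, then
\[
\Theta_x\big((-t/D,t/D)^D\big)\subset\cB(x,t)\subset\Theta_x\big((-Ct,Ct)^D\big).
\]

(d) If $K_0$ is a ball, then $V(x)\lesssim V(y)(1+|x-y|/\rho)^D$ for $y\in K_0$.
\end{lemma}

\begin{proof}
Let $\mu_\cI=\det(W_i:i\in\cI)$, where $|\cI|=D$. The Leibniz rule for Lie derivatives
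gives
\[
W_a\mu_\cI=(\dv W_a)\mu_\cI+\sum_{i\in\cI}\det(\dots,[W_a,W_i],\dots).
\]
By \eqref{scaled}, the vector $\mu$ of all these determinants therefore satisfies
\begin{equation}\label{minors}
W_a\mu=\mathsf L_a\mu,
\end{equation}
with matrices $\mathsf L_a$ uniformly bounded in $C^\infty$. Gronwall's inequality
gives $|\mu(y)-\mu(x)|\le V(x)/2$ on $\cB(x,t_0)$ for a fixed $t_0>0$. This proves
(a). For (d), replace $\rho$ by $\rho'=\rho+|x-y|$ and apply Gronwall's inequality
along the segment from $y$ to $x$:
\[
V(x)\le V(x;\rho',\delta)\lesssim V(y;\rho',\delta)\le(\rho'/\rho)^DV(y).
\]

Now fix $\cI$ with $|\mu_\cI(x)|=V(x)$. On $\cB(x,t_0)$ Cramer's rule gives
$W_e=\sum_{i\in\cI}\tau_{ie}W_i$, where $\tau_{ie}$ is a quotient of determinants with
denominator $\mu_\cI$. By \eqref{minors}, the $\tau_{ie}$ and all their iterated
derivatives along the $W_a$ are bounded. By Lemma \ref{L:flow},
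$\tau_{ie}\circ\Psi_x$ is bounded in $C^\infty$. On the cube $[-8\eta,8\eta]^{q+D}$,
with $\eta$ small, we obtain
\[
\partial_b\Psi_x=\sum_{i\in\cI}T'_{ib}\,W_i\circ\Psi_x\quad(b\in\cI),\qquad
T'=\Id+O(\eta),
\]
with $T'$ bounded in $C^\infty$. Freeze the variables outside $\cI$. On the resulting
slice, $\Psi_x$ is a local diffeomorphism with Jacobian $\asymp V(x)$. The pull-backs
$\tilde W_a$ are bounded in $C^\infty$, and
$|\sum_{i\in\cI}t_i\tilde W_i-t|\le|t|/2$ for $t\in\R^D$.

We claim that $\Psi_x$ is injective on the part $[-\eta,\eta]^D$ of the slice. Take
$u,u'$ there. For $|t|\le4\eta$, the flow of $\sum t_i\tilde W_i$ from $u$ stays in
$[-7\eta,7\eta]^D$ up to time $1$ and ends within $2\eta$ of $u+t$. By Brouwer's
theorem it ends at $u'$ for some such $t$. If $u$ and $u'$ have the same image, then
$\sum t_iW_i$ has a closed orbit $\phi:[0,1]\to\R^D$. This field has Lipschitz
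constant $O(\eta)$, and $\int_0^1\phi'=0$. Hence $\max|\phi'|\le O(\eta)\max|\phi'|$
(compare \cite{Yor}). For small $\eta$ the orbit is a point, so $t=0$ and $u=u'$.

A change of variables on each slice gives (b). The slice through the origin gives
(c). The first inclusion there follows from the definition of $\mathsf d$, and the
second from the boundedness of the $\tilde W_a$.
\end{proof}

\subsection{Estimation of Bias}
Let $\Omega'$ be a slightly larger concentric closed ball, near which the hypotheses
of the theorem under proof still hold, and take $K_0=\Omega'$. Fix a smooth
$0\le\zeta\le1$ supported in $\Omega'$ and equal to $1$ near $\Omega$. Decrease $\eta$
so that the maps $z\mapsto e^{z_{d_1}X_{d_1}}\circ\dots\circ e^{z_1X_1}(x)$,
$x\in\Omega'$, are uniformly bi-Lipschitz on $[-\eta,\eta]^{d_1}$. Choose
$\kappa\in C_c^\infty(-\eta,\eta)$ with integral $1$ and vanishing moments of orders
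$1,\dots,S$. Put
\[
B_\delta g(x)=\int g(\Phi_x(z))\prod_{a\le q}\kappa(z_a)\,dz,\qquad
\bar B_\delta g(x)=\int_{[-\eta,\eta]^q}g(\Phi_x(z))\,dz .
\]
Define $A_\delta$ and $\bar A_\delta$ in the same way from the flows of
$\delta X_1,\dots,\delta X_{d_1}$.

\begin{lemma}\label{L:smooth}
There are positive operators $\cA_\delta$, uniformly bounded on $L^1$ and satisfying
$\cA_\delta|h|\lesssim\cM h$, such that on $\Omega'$, for smooth $g$,
\[
|g-B_\delta g|\le\delta^{s_2}\sum_{|\beta|\le s_2}\cA_\delta|Y_\beta g|,\qquad
|g-A_\delta g|\le\delta^{s_1}\sum_{|\alpha|\le s_1}\cA_\delta|X_\alpha g| .
\]
\end{lemma}

\begin{proof}
Iterated averages along the flows, taken in the order used in $\cM$, have the two
properties required of $\cA_\delta$. So do summable combinations of them.

We have $A_\delta=A^1\cdots A^{d_1}$ with
$A^ig(x)=\int\kappa(t)g(e^{t\delta X_i}x)\,dt$. Taylor's formula gives
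$|(A^i-\Id)g(x)|\lesssim\delta^{s_1}\int_{-\eta}^\eta|X_i^{s_1}g(e^{t\delta X_i}x)|\,dt$.
Since $A_\delta-\Id=\sum_iA^1\cdots A^{i-1}(A^i-\Id)$, the second estimate follows.

For the first, note that $B_{\delta/2}$ is obtained from $B_\delta$ on replacing
$\kappa(z_a)$ by $2^{w_a}\kappa(2^{w_a}z_a)$. The difference of these two functions
is the $s_2$-th derivative of a function in $C_c^\infty(-\eta,\eta)$. Replacing one
factor at a time, we find fixed $\kappa_b\in C_c^\infty((-\eta,\eta)^q)$ with
\[
(B_\delta-B_{\delta/2})g(x)=\sum_{b\le q}\int\kappa_b\,
\partial_b^{s_2}(g\circ\Phi_x)\,dz .
\]
By \eqref{dPhi}, $\partial_b^{s_2}(g\circ\Phi_x)$ is a finite sum of terms
\[
\prod_{l=1}^k\partial_b^{\,i_l}T_{e_lb}\cdot(W_{e_1}\cdots W_{e_k}g)\circ\Phi_x,
\qquad\sum_l(i_l+1)=s_2 .
\]
Let $w=\sum_lw_{e_l}$. Expanding the brackets, $W_{e_1}\cdots W_{e_k}$ is a constant
combination of the operators $\delta^wY_\beta$ with $|\beta|=w$. If $w\le s_2$, then
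\eqref{cov} bounds the term by a constant times
$\delta^{s_2}\sum_{|\beta|=w}|Y_\beta g|\circ\Phi_x$. If $w>s_2$, we remove the
$w-s_2$ outer factors $\delta Y_i$ by integrating by parts in $z$. This costs only a
constant, because each $\delta Y_i$ is some $W_e$ and
\[
(W_eh)\circ\Phi_x=\sum_a(T^{-1})_{ae}\,\partial_a(h\circ\Phi_x).
\]
Altogether,
$|(B_\delta-B_{\delta/2})g|\lesssim\delta^{s_2}\sum_{|\beta|\le s_2}\bar B_\delta|Y_\beta g|$.
Sum this over $\delta,\delta/2,\delta/4,\dots$ and use that $B_\delta g\to g$ as
$\delta\to0$.
\end{proof}

\begin{lemma}\label{L:split}
There are $\Pi_1,\Pi_2\in\Op^0$ such that every $f\in\bF$ satisfies
$f=\Pi_1f+\Pi_2f$ and, for $|\beta|\le s_2$,
\[
\Big\|\Big(\sum_j|2^{js_1}Y_\beta\Delta_j\Pi_1f|^2\Big)^{1/2}\Big\|_p\lesssim1
\quad\text{if }p>1,\qquad
\sup_j\|2^{js_1}Y_\beta\Delta_j\Pi_1f\|_1\lesssim1\quad\text{if }p=1 .
\]
The same holds for $2^{js_2}X_\alpha\Delta_j\Pi_2f$ with $|\alpha|\le s_1$.
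\end{lemma}

\begin{proof}
Near $\Omega'$, every differential operator of order $k\le2S$ can be written as
\[
\sum_{|\alpha|\le s_1}L_\alpha X_\alpha+\sum_{|\beta|\le s_2}L'_\beta Y_\beta,
\]
with differential operators $L_\alpha$ of order at most $2S-s_1$ and $L'_\beta$ of
order at most $2S-s_2$. For $k\le S$ use the term with $\alpha$ empty. For $k>S$
argue by induction. Modulo lower order terms, the operator is a combination of
products of $k$ members of the frame, and the factors may be permuted. Each product
contains at least $s_1$ fields $X_i$ or at least $s_2$ fields $Y_i$, and we move
these to the right.

Apply this to $(1-\nabla^2)^S$, and put
\[
P_\alpha=(1-\nabla^2)^{-S}\zeta L_\alpha\in\Op^{-s_1},\qquad
\Pi_1=\sum_\alpha P_\alpha X_\alpha .
\]
Define $\Pi_2$ likewise from the $L'_\beta$. Then $\Pi_1f+\Pi_2f=f$.

Finite sums $P=\sum_j\pm2^{js_1}\Delta_jP_\alpha$ are bounded in $\Op^0$, uniformly in
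the signs. Commuting, $Y_\beta P$ is a sum of terms $P'Y_{\beta'}$, where
$|\beta'|\le|\beta|$ and $P'$ is $P$ or an iterated commutator of $P$ with fields
$Y_i$. Hence $\|Y_\beta PX_\alpha f\|_p\lesssim\|f\|_W$ for $p>1$, and Khintchine's
inequality gives the first estimate. For $p=1$ take a single $j$ and use
\eqref{kernel}. The proof for $\Pi_2$ is the same.
\end{proof}

For $j\ge0$ and a tolerance $0<t<1$, define an operator $B_j[t]$ and its cost
$\nu_j[t](x)$ by the following table, in which $\delta=(t2^{js_1})^{1/s_2}$.
\[
\begin{array}{c|ccc}
 & t<2^{-jS} & \ 2^{-jS}\le t\le2^{-js_1}\ & t>2^{-js_1}\\ \hline
B_j[t] & \Id & \zeta B_\delta+(1-\zeta)\Id & 0\\
\nu_j[t](x) & 2^{jD} & 1/V(x;2^{-j},\delta) & 0
\end{array}
\]
Define $A_j[t]$ and $\nu'_j[t]$ by exchanging $s_1$ with $s_2$, and using $A_\delta$
and the cost $2^{jd_2}\delta^{-d_1}$ in the middle column. There
\begin{equation}\label{cost2}
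\nu_j'[t]=t^{-D/S}\,(2^jt^{1/S})^{-(s_2d_1/s_1-d_2)} .
\end{equation}
We take tolerances $t_j=t_j'=\eps$ if $p>1$. If $p=1$ they will be chosen later, with
$\sum_j(t_j+t_j')\lesssim\eps$. In both cases only finitely many terms of
\begin{equation}\label{P}
\mathcal P=\sum_j\tilde\Delta_jB_j[t_j]\Delta_j\Pi_1+
\sum_j\tilde\Delta_jA_j[t_j']\Delta_j\Pi_2
\end{equation}
are non-zero. Let $H(x,y)$ be the kernel of $\mathcal P$. Our estimator is
\[
\hat f_n(x)=\ONE_\Omega(x)\,\frac1n\sum_{i=1}^nH(x,\xi_i).
\]

Put $g_j=\Delta_j\Pi_1f$. The function $f-\mathcal Pf$ is the sum of
$\sum_j\tilde\Delta_j(\Id-B_j[t_j])g_j$ and a similar series for $\Pi_2$. In each
column of the table, Lemma \ref{L:smooth} or a trivial estimate gives
\[
|(\Id-B_j[t_j])g_j|\le t_j\sum_{|\beta|\le s_2}\cA^{(j)}|2^{js_1}Y_\beta g_j|,
\]
where $\cA^{(j)}$ is $\cA_\delta$ or $\Id$. For $p>1$ apply \eqref{LP}, \eqref{FS} and
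Lemma \ref{L:split}. For $p=1$ apply the triangle inequality and Lemma \ref{L:split}.
The second series is treated identically. Hence
\begin{equation}\label{bias}
\sup_{f\in\bF}\|\bE_f\hat f_n-f\|_p\lesssim\eps .
\end{equation}

\subsection{Estimation of Stochastic term}
Write $\nu_j=\nu_j[t_j]$ and $\nu'_j=\nu'_j[t'_j]$, and put
\[
\nu(x)=\sum_j(\nu_j(x)+\nu_j'),\qquad
\bar\nu=\sum_j\big(\sup_{\Omega'}\nu_j+\nu_j'\big).
\]
We claim that
\begin{equation}\label{Hbounds}
\|H(x,\cdot)\|_\infty+\|H(x,\cdot)\|_2^2\lesssim\nu(x)\quad(x\in\Omega),\qquad
\|H(\cdot,y)\|_2^2\lesssim\bar\nu\quad(y\in\Omega).
\end{equation}

Let $\bar B_j$ be $B_j[t_j]$ with $B_\delta$ replaced by $\bar B_\delta$. By
\eqref{kernel}, the kernels of $\tilde\Delta_jB_j[t_j]\Delta_j$ and of
$\tilde\Delta_jB_j[t_j]\Delta_j\Pi_1$ are both bounded by a constant times
\[
U_j(x,y)=\int k_j(x-x')\,\bar B_j\big(k_j(\cdot-y)\big)(x')\,dx' .
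\]
Since $\bar B_j$ is bounded on $L^1$ and $L^\infty$, the integral of $U_j$ in either
variable is $O(1)$. Next we show that
\begin{equation}\label{Ubounds}
U_j(x,y)\lesssim\nu_j(x)\quad\text{if }x\in\Omega,\qquad
U_j(x,y)\lesssim\sup_{\Omega'}\nu_j\quad\text{if }y\in\Omega .
\end{equation}
Only the middle column needs an argument. The term with $1-\zeta$ contributes $O(1)$,
because $x'$ then stays at a fixed distance from $\Omega$; and $1\lesssim\nu_j$. Now
let $x'\in\Omega'$, and let $E$ be a cube of side $\rho=2^{-j}$. If
$\Phi_{x'}(z)\in E$, then $\Psi_{x'}(z,v)$ lies in the tripled cube for all
$|v|\le\eta$. So Lemma \ref{L:ball}(b) gives
\[
|\{z\in[-\eta,\eta]^q:\Phi_{x'}(z)\in E\}|\lesssim\rho^D\nu_j(x').
\]
Summing over a grid of such cubes, $\bar B_\delta(k_j(\cdot-y))(x')\lesssim\nu_j(x')$
for all $y$. This gives the second bound in \eqref{Ubounds}, and with Lemma
\ref{L:ball}(d) also the first. For $A_j[t'_j]$ the corresponding set of $z$ has
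measure $O((\rho/\delta)^{d_1})=O(\rho^D\nu_j')$, by the bi-Lipschitz property. So
\eqref{Ubounds} holds for those terms with $\nu_j'$.

Summing over $j$ gives the uniform bound in \eqref{Hbounds}. For the $L^2$ bounds
consider the first sum in \eqref{P}; the second is alike. As functions of $x$, the
kernels of its terms have Fourier supports with bounded overlap. So the squared $L^2$
norm of their sum is $\lesssim\sum_j\int U_j^2\,dx\lesssim\bar\nu$. As a function of
$y$, the sum is the transpose of $\Pi_1$, which is bounded on $L^2$, applied to the
sum of the kernels of $\tilde\Delta_jB_j[t_j]\Delta_j$. These too have Fourier
supports with bounded overlap, and $\sum_j\int U_j^2\,dy\lesssim\nu(x)$. This proves
\eqref{Hbounds}.

With $v(x)=\int H(x,y)^2f(y)\,dy$, inequality \eqref{Ros} gives
\begin{equation}\label{stoch}
\bE_f\|\hat f_n-\bE_f\hat f_n\|_p^p\lesssim\int_\Omega
\Big[\Big(\frac vn\Big)^{p/2}+\ONE_{p>2}\Big(\frac\nu n\Big)^{p-2}\frac vn\Big]dx .
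\end{equation}
If $p>1$, then \eqref{cost2} and Lemma \ref{L:count}(i) show that
\begin{equation}\label{total}
\nu(x)\lesssim N_\eps(x)+\eps^{-D/S}L_\eps\lesssim N_\eps(x).
\end{equation}

\subsubsection{Proof of Theorem \ref{T:upper}}
Take $\eps=\psi_n(\gamma,\lambda)$. We first check that
\begin{equation}\label{nubar}
\bar\nu\lesssim\eps^{-\gamma}\log^\lambda(1/\eps)\asymp n\eps^2 .
\end{equation}
For $p>1$ this follows from \eqref{total} and Lemma \ref{L:count}(ii), since each
$\nu_j$ has constant order on $\Omega'$.

Let $p=1$ and $\lambda=0$. Then the blocks are unbalanced, by \eqref{mediant}, and $G$
has a unique maximizer $u_*$. By Lemma \ref{L:count}(ii) and \eqref{cost2}, there is
$b>0$ such that, in all three columns,
\[
\nu_j[t]\lesssim t^{-\gamma}2^{-b|j-u_*\log_2(1/t)|},\qquad
\nu_j'[t]\lesssim t^{-\gamma}2^{-b|j-S^{-1}\log_2(1/t)|}.
\]
Put $j_*=u_*\log_2(1/\eps)$ and $t_j=\eps2^{-\vartheta|j-j_*|}$, where
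$0<\vartheta<b/(b+\gamma)$. Define $t_j'$ likewise, with $1/S$ in place of $u_*$. Then
$\sum_j(t_j+t'_j)\lesssim\eps$, and the sums in \eqref{P} are finite because
$\vartheta<1$. Since $u_*\le1$, we get
$\nu_j\lesssim\eps^{-\gamma}2^{-(b-b\vartheta-\gamma\vartheta)|j-j_*|}$, and similarly
for $\nu'_j$. This proves \eqref{nubar}.

By \eqref{Hbounds} and Schur's test, $\|v\|_{L^a(\Omega)}\lesssim\bar\nu\|f\|_a$ for
$a\ge1$. For $p\le2$ use $a=1$ and H\"older's inequality on $\Omega$. For $p>2$ use
$a=1$ and $a=p/2$, noting that $\|f\|_{p/2}\lesssim\|f\|_p\le r$. In both cases
\eqref{stoch} is $O(\eps^p)$. Together with \eqref{bias}, this proves the theorem.
\qed

\subsubsection{Proof of the upper bound in Theorem \ref{T:sing}}
Let $K\subset\Omega$ be a closed ball, and let $\eps$ be $\eps_n(K)$ or $\eps_n(K)/2$.
Lemma \ref{L:count}(i) gives $n\gtrsim\eps^{-2-D/S}$. Since $d_1\le2s_1$, it also gives
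\begin{equation}\label{sup}
\sup_\Omega N_\eps\lesssim\eps^{-2}\log(1/\eps)\lesssim n\eps^{D/(2S)} .
\end{equation}
Take $\eps=\eps_n(\Omega)$. As $f\le M$, we have $v\lesssim\nu\lesssim N_\eps\lesssim n$
on $\Omega$, by \eqref{Hbounds}, \eqref{total} and \eqref{sup}. So \eqref{stoch} is
$\lesssim\int_\Omega(N_\eps/n)^{p/2}\le\eps^p$. It remains to add \eqref{bias}. \qed

\section{Proof of the lower bounds}\label{S5}

\subsection{A general lower bound}
All our lower bounds come from the next statement.

\begin{proposition}\label{P:lower}
Let $1\le p<\infty$. Let $K$ be a closed ball in the interior of $\Omega$, near which
the splitting is finitely generated. Suppose that $\eps=\eps(n)\to0$ and that, for some
$b>0$,
\begin{equation}\label{hyp}
n\eps^2\lesssim\|N_\eps\|_{L^{p/2}(K)},\qquad\sup_KN_\eps\lesssim n\eps^b .
\end{equation}
Then $\cR_n\gtrsim\eps^p$.
\end{proposition}

We superpose bumps of all the shapes $j\in J_\eps$, with Gaussian coefficients. At each
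point we then average a two-point bound over the prior, in the manner of Ziv and Zakai
\cite{ZZ}.

\begin{proof}
Let $K_0$ be a slightly larger concentric ball with the same properties as $K$.

\smallskip
\emph{Step 1. The base density.}
Mix $f_*$ with a small multiple of a smooth pdf that is supported in $\Omega$ and
positive on $K_0$. This gives a pdf $f_0$ and a number $m_0>0$ such that
$f_0\ge2m_0$ on $K_0$, $\|f_0\|_W\le r-m_0$ and, if $M$ is finite,
$\|f_0\|_\infty\le M-m_0$.

\smallskip
\emph{Step 2. The coverings.}
For $j\in J_\eps$ use the list \eqref{list} with $(\rho,\delta)=(2^{-j},\delta_j)$, its
metric $\mathsf d_j$ and its balls $\cB_j$. All members of this list are $O(\delta_j)$
in $C^\infty$. So $\cB_j(x,t)$ has Euclidean diameter $O(t\delta_j)$. Fix $t>0$ small
enough, independently of $n$; later constants may depend on it. Let $\{x_{jm}\}_m$ be
a maximal subset of $K$ with mutual $\mathsf d_j$-distances at least $t$. With $C$ from
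Lemma \ref{L:ball}, put
\[
Q_{jm}=\cB_j(x_{jm},t),\qquad Q^*_{jm}=\cB_j(x_{jm},2CDt)\subset K_0,\qquad
V_{jm}=V_j(x_{jm}).
\]
For each $j$ the sets $Q_{jm}$ cover $K$. The balls $\cB_j(x_{jm},t/2)$ are disjoint and
have volume $\asymp V_{jm}\gtrsim\eps^{d_1/s_1}$. So the number of pairs $(j,m)$ is at
most a power of $1/\eps$.

If $y\in Q^*_{jm}$, then $Q_{jm}\subset\cB_j(y,(2CD+1)t)$, and by Lemma \ref{L:ball}
both sets have volume $\asymp V_j(y)$. This has two consequences. First, for each $j$
the sets $Q^*_{jm}$ have bounded overlap. Second, a change of variables by $\Theta_y$
gives
\begin{equation}\label{engulf}
1\lesssim\int_{(-\eta,\eta)^D}\ONE_{Q_{jm}}(\Theta_y(u))\,du\lesssim
\cM\ONE_{Q_{jm}}(y),\qquad y\in Q_{jm}^* .
\end{equation}

\emph{Step 3. The bumps.}
Take a fixed function in $C_c^\infty((-2Ct,2Ct)^D)$ that equals $1$ on $[-Ct,Ct]^D$, and
transport it by $\Theta_{x_{jm}}$. By Lemma \ref{L:ball}(c), the result $\chi_{jm}$
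equals $1$ on $Q_{jm}$, is supported in $Q^*_{jm}$, and has bounded derivatives of every
order along the $W_a$. Put
\[
g_{jm}(x)=\frac{\langle x-x_{jm},Y_1(x_{jm})\rangle}{|Y_1(x_{jm})|^2},\qquad
e_{jm}=V_{jm}^{-1/2}\dv(\chi_{jm}\,g_{jm}\,Y_1).
\]
Then $\int e_{jm}=0$. On $Q_{jm}$ we have
$V_{jm}^{1/2}e_{jm}=Y_1g_{jm}+g_{jm}\dv Y_1\ge1/2$, because $t$ is small.

On $Q^*_{jm}$ the function $g_{jm}/\delta_j$ and its derivatives along the $W_a$ are
bounded. The same is therefore true of
\[
V_{jm}^{1/2}e_{jm}=\delta_jY_1(\chi_{jm}g_{jm}/\delta_j)+\chi_{jm}g_{jm}\dv Y_1 .
\]
The fields $2^{-j}X_i$ and $\delta_jY_i$ are combinations of the $W_a$ with fixed smooth
coefficients. Hence, for $|\alpha|\le s_1$ and $|\beta|\le s_2$,
\begin{equation}\label{deriv}
|Y_\beta X_\alpha e_{jm}|\lesssim2^{j|\alpha|}\delta_j^{-|\beta|}V_{jm}^{-1/2}
\ONE_{Q^*_{jm}}\le\eps^{-1}V_{jm}^{-1/2}\ONE_{Q^*_{jm}} .
\end{equation}
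For $j\le j'$, one integration by parts gives
\begin{equation}\label{orth}
\Big|\int e_{jm}e_{j'm'}\Big|\le V_{jm}^{-1/2}\|\chi_{jm}g_{jm}\|_2\,\|Y_1e_{j'm'}\|_2
\lesssim\frac{\delta_j}{\delta_{j'}}=2^{-(j'-j)s_1/s_2}.
\end{equation}

Define the square functions
\[
\Sigma=\Big(\sum_{j,m}e_{jm}^2\Big)^{1/2},\qquad
\Sigma_*=\Big(\sum_{j,m}V_{jm}^{-1}\ONE_{Q^*_{jm}}\Big)^{1/2}.
\]
We have $4\Sigma^2\ge\sum V_{jm}^{-1}\ONE_{Q_{jm}}\gtrsim N_\eps\ONE_K$. Also
$\Sigma_*^2\lesssim\sum\big(\cM(V_{jm}^{-1/4}\ONE_{Q_{jm}})\big)^4$ by \eqref{engulf}.
Using \eqref{hyp}, and \eqref{FS} with exponents $2p$ and $4$, we conclude that
\begin{equation}\label{Sigma}
n\eps^2\lesssim\|\Sigma\|_p^2,\qquad\|\Sigma_*\|_p\lesssim\|\Sigma\|_p .
\end{equation}

\emph{Step 4. The prior.}
Let $\theta=(\theta_{jm})$ be a standard Gaussian vector, with density $\varphi$. For a
small constant $a>0$ put
\[
\sigma=\frac{a\eps}{\|\Sigma\|_p},\qquad F_\theta=\sigma\sum_{j,m}\theta_{jm}e_{jm},
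\qquad f_\theta=f_0+F_\theta .
\]
The implied constants below do not depend on $a$. By \eqref{Sigma}, $n\sigma^2\lesssim a^2$.
Computing Gaussian moments pointwise and using \eqref{deriv} and \eqref{Sigma}, we get
\[
\bE\|F_\theta\|_W\lesssim\sigma\eps^{-1}\|\Sigma_*\|_p\lesssim a .
\]
At each point $O(\log(1/\eps))$ bumps are non-zero, and each is
$O(\sup_KN_\eps^{1/2})$. Also $\bE\max|\theta_{jm}|\lesssim\log^{1/2}(1/\eps)$. So
\eqref{hyp} gives
\[
\bE\|F_\theta\|_\infty\lesssim a\,\eps^{b/2}\log^{3/2}(1/\eps)\longrightarrow0 .
\]
For small $a$ and large $n$, the set
$\cG=\{\theta:\|F_\theta\|_W\le m_0,\ \|F_\theta\|_\infty\le m_0\}$ therefore has
probability at least $0.9$. For $\theta\in\cG$ we have $f_\theta\in\bF$, and
$f_\theta\ge m_0$ on $K_0$.

\smallskip
\emph{Step 5. The risk at a point.}
Fix an estimator $\tilde f$ and a point $x$ with $\Sigma(x)>0$. For $\theta\in\cG$ write
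$\mathcal L_x(\theta)=\bE_{f_\theta}|\tilde f(x)-f_\theta(x)|^p$. Consider the unit vector
$h=(e_{jm}(x)/\Sigma(x))_{j,m}$. It satisfies
\[
f_{\theta+h}(x)-f_\theta(x)=\sigma\Sigma(x).
\]
For each $j$ it has $O(1)$ non-zero entries, so \eqref{orth} gives
$\|f_{\theta+h}-f_\theta\|_2^2\lesssim\sigma^2$. If $\theta$ and $\theta+h$ both lie in
$\cG$, it follows that $n\int(f_{\theta+h}-f_\theta)^2/f_\theta\lesssim a^2$. We fix $a$,
independently of $x$, so small that \eqref{LeCam} applies. Then
\[
\mathcal L_x(\theta)+\mathcal L_x(\theta+h)\ge\tfrac12\big(\sigma\Sigma(x)/2\big)^p .
\]
Integrate this against $\min\{\varphi(\theta),\varphi(\theta+h)\}\,d\theta$. The total mass
of this measure is the probability that a standard normal variable exceeds $1/2$ in absolute
value, which is more than $0.6$. Each of the events $\theta\notin\cG$ and
$\theta+h\notin\cG$ has mass at most $0.1$. Hence
\[
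\int_\cG\mathcal L_x(\theta)\varphi(\theta)\,d\theta\ge0.1\,\big(\sigma\Sigma(x)/2\big)^p .
\]

\emph{Step 6. Conclusion.}
Integration in $x$ gives
\[
\sup_{f\in\bF}\bE_f\|\tilde f-f\|_p^p\ge0.1\,\big(\sigma\|\Sigma\|_p/2\big)^p
=0.1\,(a\eps/2)^p . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}
Take a closed ball $K$ in the given open set, and $\eps=\psi_n(\gamma,\lambda)$. By Lemma
\ref{L:count}(ii), $N_\eps\asymp n\eps^2$ on $K$. So Proposition \ref{P:lower} applies with
$b=2$. \qed

\subsection{Proof of Theorem \ref{T:best}}
(i) Each $c_k$ is integer-valued and upper semicontinuous. Passing to smaller open sets, we
find a non-empty open subset of $\Omega$ on which $c_1,\dots,c_{D+1}$ are constant. Two
consecutive ones agree, say $c_m=c_{m+1}$. By constancy of rank, the brackets of length
$m+1$ are then smooth combinations of shorter ones, so $c_k=c_m$ for all $k\ge m$. Thus the
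splitting is regular on this set.

The brackets of length at most $k$ span a space of dimension at most $\ell_k$. So
$c_k\ge c_k^*$ and $\gamma_k\ge\gamma_k^*$ for all $k$. It follows that either
$\gamma>\gamma^*$, or $\gamma=\gamma^*$ and $\lambda\ge\lambda^*$. Theorem \ref{T:lower} gives
the first claim. The second follows because \eqref{mediant} holds for the sequence $c_k^*$:
for unbalanced blocks $\gamma^*>D/S$, as in \eqref{range}, while for balanced blocks
$\gamma^*=D/S$ and $\lambda^*=1$.

(ii) By Theorem \ref{T:upper}, it suffices to find a splitting with $c_k=c_k^*$ everywhere. If
$d_2=1$, take the coordinate splitting. If $d_2\ge2$, let $m$ be least with $\ell_m\ge D$. Take
the free nilpotent Lie algebra of step $m$ on $d_2$ generators, and divide it by a subspace of
dimension $\ell_m-D$ of its top layer, which is central. Exponential coordinates identify the
simply connected group of the quotient with $\R^D$, and its left-invariant fields have
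polynomial coefficients. Let the $Y_i$ be the generators, and let the $X_i$ complete them to a
basis. \qed

\subsection{Proof of the lower bounds in Theorem \ref{T:sing}}
Take $\eps=\eps_n(K)/2$. The first condition in \eqref{hyp} holds by the minimality of
$\eps_n(K)$, and the second by \eqref{sup}. So Proposition \ref{P:lower} gives
$\cR_n\gtrsim\eps_n(K)^p$. If the norms of $N_\eps$ on $\Omega$ and on $K$ are comparable, the
same argument applies to $\eps=\eps_n(\Omega)/2$.

Finally, let the splitting be regular near $\partial\Omega$. By Lemma \ref{L:count}(ii),
$N_\eps$ has constant order on a thin shell around $\partial\Omega$. The two norms are then
comparable for any smaller concentric ball $K$ that overlaps this shell. \qed

\section{Final remarks}\label{S6}

\subsection{The endpoint \texorpdfstring{$p=1$}{p=1}}
When $p=1$ and $\lambda=1$ we have proved only the lower bound. Our upper bound for $\lambda=1$
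uses \eqref{LP} and the square function estimate of Lemma \ref{L:split}, which require $p>1$.

\subsection{Adaptivity and unbounded support}
The estimator uses the vector fields and the indices $s_1,s_2$, and we have not studied
adaptation to them. The lower bounds pass to every class containing $\bF$, including classes
with no condition on the support. The upper bounds are proved for support in $\Omega$ only.

\subsection{More blocks}
With two blocks, a bracket $[X_i,Y_l]$ is of lower order than $X_iY_l$ in the mixed scale. With
three blocks, the bracket of two of them may point along the third, so the order of
differentiation matters. Our argument does not cover that case.

\end{document}
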